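\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}
\newcommand{\Det}{\mathop{\rm Det}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\capa}{\mathop{\rm cap}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\title{Approximating the distance to non-commutative singularity via the degree of determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance from an $n \times n$ linear symbolic matrix $A = A_0 + A_1x_1 + \cdots + A_mx_m$ over $\KK[t]$, with non-commuting variables, to the nearest singular one. The size of a perturbation is its degree in $t$. This distance is the bottleneck counterpart of the degree of the Dieudonn\'e determinant, and includes the bottleneck assignment problem.

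Let $\mu(A)$ be the largest number of leading orders in $t$ on which $A$ agrees with a singular linear matrix. We show that Hirai's steepest descent algorithm on the Euclidean building approximates $\mu(A)$ within a factor $n$, and that this is essentially best possible. Over every field and for every $\gamma>0$, a factor $n^{1-\gamma}$ is NP-hard, both for two variables and for partitioned matrices with blocks of size at most $2\times 2$. A factor $o(n/\log n)$ would refute the exponential time hypothesis. Deciding $\mu(A) \geq 2$ is NP-hard, although $\mu(A)\geq 1$ and $\mu(A)=\infty$ are decidable in polynomial time.

The same construction shows that non-commutative singularity is NP-hard modulo prime powers. It also shows that it is NP-hard to distinguish triples of real matrices at distance at least $n^{-4}$ from the null cone of the left-right action from those at distance at most $2^{-n^{1-\gamma}}$, although membership in this cone is in P.
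\end{abstract}

\section{Introduction}
An $n \times n$ matrix of the form
\begin{equation}\label{eqn:A}
A = A_0 + A_1x_1 + \cdots + A_mx_m,
\end{equation}
with summands $A_i$ over a field $\KK$ and variables $x_i$, is called a {\em linear (symbolic) matrix}. Edmonds~\cite{Edmonds67} expressed bipartite matching by the rank of such a matrix, and posed the problem of computing this rank in general. For non-commuting variables the problem is now well understood. The rank has a min-max formula, due to Fortin and Reutenauer~\cite{FR}, and is computable in polynomial time~\cite{GGOW,HH,IQS18}. In this paper, ``singular'' has this non-commutative meaning unless we say otherwise.

Hirai~\cite{Hirai19} brought weights into this theory. He took the summands over $\KK[t]$ and considered the degree $\deg\Det A$ of the Dieudonn\'e determinant. If $A$ has the entry $t^{c_{ij}}x_{ij}$ for each edge $ij$ of a bipartite graph, then $\deg \Det A$ is the largest total weight of a perfect matching. He proved a duality theorem for $\deg\Det A$, and solved the dual problem by a steepest descent algorithm (SDA) on a Euclidean building. Later work has given algorithms of bounded bit-length~\cite{Oki}, strongly polynomial algorithms for monomial summands~\cite{HI,HIOS}, a $p$-adic version~\cite{HH}, and a polyhedral theory~\cite{Hirai26}.

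One of the results of \cite{Hirai19} is that SDA takes exactly $\ell - \alpha_n$ iterations, where $\ell = \alpha_1 \geq \cdots \geq \alpha_n$ are the exponents of the Smith-McMillan form of $A$. For a matrix without variables, this number has a second meaning. Namely, $\alpha_n$ is the least degree of a perturbation that makes the matrix singular, just as the least singular value is in the Eckart-Young theorem~\cite{EY}. The iteration count is then the logarithm of a condition number in the sense of~\cite{Demmel}. We ask what remains of this when variables are present:
\begin{quote}
How far is $A$ from the nearest singular linear matrix? How much of this distance is visible from the Smith-McMillan form, or from any other efficiently computable quantity?
\end{quote}
Let $\beta(A)$ be the least degree of a linear matrix $E$ over $\KK(t)$ for which $A+E$ is singular, and let $\mu(A) := \ell - \beta(A)$.

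The question also has a combinatorial motivation. For the matrix of a bipartite graph, $\beta(A)$ is the maximum over perfect matchings of the {\em least} edge weight. So $\beta$ is to $\deg\Det$ what the bottleneck assignment problem is to the assignment problem. A bottleneck problem is usually the easier of the two, since a threshold reduces it to the unweighted problem~\cite{EF}. For linear matrices the opposite turns out to be true. We prove the following.
\begin{itemize}
\item The Eckart-Young theorem survives up to a factor $n$:
\[
(\ell - \alpha_n)/n \leq \mu(A) \leq \ell - \alpha_n.
\]
Both bounds are attained. Rounding the output of SDA gives a singular matrix that meets the lower bound (Theorem~\ref{thm:approx}). This part is a short consequence of the duality theorem of \cite{Hirai19}.

\item Our main result is that no efficient method does substantially better (Theorem~\ref{thm:main} and Corollary~\ref{cor:hard}). For every field and every $\gamma > 0$, it is NP-hard to distinguish $\mu(A) = 1$ from $\mu(A) > n^{1-\gamma}$. This holds for $\ell = 1$ and $m=2$. It also holds for partitioned matrices with blocks of size at most $2 \times 2$, whereas $1 \times 1$ blocks give bottleneck assignment. Under the exponential time hypothesis (ETH), the best ratio attainable in polynomial time is not $o(n/\log n)$.

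\item The $p$-adic form of the construction concerns linear matrices over rings. Deciding whether a Fortin-Reutenauer certificate of singularity exists is NP-complete over $\ZZ/4\ZZ$. Computing the inner rank is NP-hard over $\ZZ/8\ZZ$ (Theorem~\ref{thm:ring}).

\item Over $\CC$, the singular linear matrices form the null cone of the left-right action. We show that approximate membership in this cone is NP-hard, even with the gap $n^{-4}$ versus $2^{-n^{1-\gamma}}$ (Theorem~\ref{thm:real}). If the second number is replaced by $n^{-8n}$, operator scaling solves the problem in polynomial time.
\end{itemize}

Section~\ref{sec:pre} collects the results that we use. Section~\ref{sec:distance} gives a bottleneck formula for $\beta$ and the approximation algorithm. Section~\ref{sec:hard} proves the main result, and Section~\ref{sec:other} carries it over to $\ZZ/p^k\ZZ$, $\RR$ and $\CC$.

We end the introduction with related work in numerical linear algebra. For $m=1$ over $\CC$, our question becomes the nearest singular pencil problem of Byers, He, and Mehrmann~\cite{BHM}; see the survey~\cite{NP}. Our reduction needs two variables and does not address pencils. Poljak and Rohn~\cite{PR} proved that the entrywise distance to singularity of a single real matrix is NP-hard. There the least singular value still gives the distance up to a polynomial factor. In our setting, even the logarithm of the distance is hard to approximate within $n^{1-\gamma}$. We know of no earlier study of $\beta(A)$.

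\section{Non-commutative rank and Dieudonn\'e determinant}\label{sec:pre}

\subsection{Singular linear matrix}
The linear matrix (\ref{eqn:A}) is {\em singular} if it is not invertible over the free skew field $\FF := \KK(\langle x_1,\ldots,x_m\rangle)$. We use this notion through the following criterion, valid for every field $\KK$.
\begin{Thm}[\cite{Cohn,FR}]\label{thm:FR}
For an $n\times n$ linear matrix $A$ over $\KK$, the following are equivalent:
\begin{itemize}
\item[{\rm (1)}] $A$ is singular.
\item[{\rm (2)}] There are $S,T \in {\rm GL}_n(\KK)$ and positive integers $r,s$ with $r+s = n+1$ such that the upper-left $r \times s$ submatrix of every $SA_iT$ is zero.
\item[{\rm (3)}] There are subspaces $U,V \subseteq \KK^n$ with $\dim U > \dim V$ and $A_iU \subseteq V$ for $i = 0,1,\ldots,m$.
\end{itemize}
\end{Thm}
These conditions can be tested with polynomially many arithmetic operations~\cite{IQS18}.

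\subsection{Smith-McMillan form and duality}
The degree of a fraction $f/g$ of polynomials in $t$ is $\deg f - \deg g$, and $\deg 0 := -\infty$. The degree of a vector, a matrix, or a linear matrix is the largest degree of its coefficients. A matrix is {\em proper} if its degree is at most $0$, and {\em biproper} if it has, in addition, a proper inverse. Multiplication by a biproper matrix preserves degrees. For proper $S$, let $S^0$ be the coefficient of $t^0$ in its expansion at infinity. Then $S$ is biproper exactly when $S^0$ is invertible. All this holds over $\KK(t)$, and also over the skew field $\FF(t)$ in which $t$ is central~\cite{Hirai19}. For $\alpha \in \ZZ^n$, we write $(t^\alpha) := {\rm diag}(t^{\alpha_1},\ldots,t^{\alpha_n})$.

A linear matrix $A$ over $\KK(t)$ is also a matrix over $\FF(t)$. It is non-invertible over $\FF(t)$ if and only if it is singular in the sense of Theorem~\ref{thm:FR} for the field $\KK(t)$. Indeed, both conditions say that $\det \sum_{i} A_i \otimes X_i = 0$ for generic square matrices $X_i$ of every size~\cite{HI,IQS17}; see \cite[Theorems 2.5 and 2.8]{Hirai26}.

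\begin{Thm}[\cite{Hirai19}]\label{thm:Hirai}
Let $A$ be a nonsingular $n \times n$ linear matrix over $\KK(t)$, and let $\ell := \deg A$.
\begin{itemize}
\item[{\rm (1)}] There are biproper matrices $S,T$ over $\FF(t)$ and unique integers $\ell = \alpha_1 \geq \cdots \geq \alpha_n$ with $SAT = (t^\alpha)$. Moreover $\deg\Det A = \alpha_1 + \cdots + \alpha_n$.
\item[{\rm (2)}] $\deg\Det A$ is the minimum of $-\deg\det P - \deg\det Q$ over all $P,Q \in {\rm GL}_n(\KK(t))$ such that $PAQ$ is proper.
\item[{\rm (3)}] If $A$ is over $\KK[t]$, then SDA finds optimal $P,Q$ in exactly $\ell - \alpha_n \leq n\ell$ iterations. The number of arithmetic operations in $\KK$ is polynomial in $n,m,\ell$.
\end{itemize}
\end{Thm}
The matrix $(t^\alpha)$ is the {\em Smith-McMillan form} of $A$.

\section{Distance to singularity}\label{sec:distance}
Let $A$ be an $n\times n$ linear matrix over $\KK(t)$ of degree $\ell$. We consider the {\em nearest singular matrix problem}:
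\begin{eqnarray*}
{\rm NSMP}: \quad {\rm Min.} && \deg E \\
{\rm s.t.} && \mbox{$A + E$ is singular}, \\
&& E = E_0 + E_1x_1 + \cdots + E_mx_m,\quad E_i \in \KK(t)^{n\times n}.
\end{eqnarray*}
Its optimal value is $\beta(A)$. The number $\mu(A) = \ell - \beta(A)$ is nonnegative, is infinite for singular $A$, and does not change when $A$ is multiplied by $t$. Allowing new variables in $E$ would make no difference, by Theorem~\ref{thm:FR}.

\begin{Thm}\label{thm:approx}
If $A$ is nonsingular, then
\begin{equation}\label{eqn:sandwich}
\alpha_n \leq \beta(A) \leq \frac{1}{n}\deg\Det A.
\end{equation}
Consequently $\nu(A) := \ell - \frac1n \deg\Det A$ satisfies
\begin{equation}\label{eqn:ratio}
\nu(A) \leq \mu(A) \leq \ell - \alpha_n \leq n\,\nu(A).
\end{equation}
For $A$ over $\KK[t]$, a feasible $E$ with $\ell - \deg E \geq \nu(A)$ can be found with a number of arithmetic operations in $\KK$ polynomial in $n,m,\ell$.
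\end{Thm}
The proof is in Section~\ref{subsec:rounding}.

\subsection{Bottleneck formula}
\begin{Lem}\label{lem:bottleneck}
For $\lambda \in \ZZ$, the following are equivalent:
\begin{itemize}
\item[{\rm (1)}] $\beta(A) \leq \lambda$.
\item[{\rm (2)}] There are biproper $S,T$ over $\KK(t)$ and positive integers $r,s$ with $r+s = n+1$ such that the upper-left $r \times s$ submatrix of $SAT$ has degree at most $\lambda$.
\end{itemize}
Hence, with $\pi$ ranging over permutations,
\begin{equation}\label{eqn:bottleneck}
\beta(A) = \min_{S,T:\,{\rm biproper}}\ \max_{\pi}\ \min_{i}\ \deg (SAT)_{i\pi(i)}.
\end{equation}
\end{Lem}
\begin{proof}
(1) $\Rightarrow$ (2). Let $A+E$ be singular with $\deg E \leq \lambda$. Theorem~\ref{thm:FR} gives a space $X$ of row vectors and a space $Y$ of column vectors, of dimensions $r,s$ with $r+s=n+1$, such that $X(A_i+E_i)Y = 0$ for all $i$. The proper elements of $\KK(t)$ form a principal ideal domain $O$. The module $O^n/(X \cap O^n)$ is torsion-free, so $X\cap O^n$ is a direct summand of $O^n$. Thus $X$ is spanned by the first $r$ rows of a biproper matrix $S$. Likewise $Y$ is spanned by the first $s$ columns of a biproper matrix $T$. The upper-left $r\times s$ submatrices of $SAT$ and $-SET$ coincide, which gives (2).

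(2) $\Rightarrow$ (1). Let $B$ agree with $SAT$ on this submatrix and be zero elsewhere. Then $E := -S^{-1}BT^{-1}$ is feasible, and $\deg E \leq \lambda$.

By K\"onig's theorem, a set of positions meets every permutation if and only if it contains an $r \times s$ rectangle with $r+s=n+1$. Applying this to the positions of degree at most $\lambda$ gives (\ref{eqn:bottleneck}).
\end{proof}

For the monomial matrices of \cite{HI,HIOS}, the threshold method solves NSMP exactly.
\begin{Prop}\label{prop:monomial}
Let $A = \sum_{i=0}^m t^{c_i}B_ix_i$, where $x_0 := 1$ and each $B_i$ is over $\KK$. Then $\beta(A) \leq \lambda$ if and only if $\sum_{i:\,c_i > \lambda}B_ix_i$ is singular.
\end{Prop}
\begin{proof}
For the if part, let $E$ cancel the summands with $c_i \leq \lambda$. Conversely, take $S,T$ as in Lemma~\ref{lem:bottleneck}~(2). If $c_i > \lambda$, the upper-left $r\times s$ submatrix of $SB_iT$ has negative degree. So that of $S^0B_iT^0$ is zero.
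\end{proof}
In particular, NSMP includes bottleneck assignment and bottleneck linear matroid intersection.

\begin{Rem}\label{rem:building}
Suppose $\ell = 0$ and $\kappa \geq 1$. Condition (2) for $\lambda = -\kappa$ says that $SAT$ stays proper when its first $r$ rows are multiplied by $t^{\kappa}$ and its last $n-s$ columns by $t^{-\kappa}$. This is the long step (step~3$'$) of SDA in \cite{Hirai19}, with a free choice of the apartment and of the improving direction. So $\mu(A)$ is the length of the longest such straight step from the initial point of the building, while $\ell-\alpha_n$ is the length of the whole path to the optimum. The case $\kappa=1$ shows that $\mu(A) \geq 1$ if and only if $A^0$ is singular.
\end{Rem}

\subsection{Rounding the steepest descent algorithm}\label{subsec:rounding}
\begin{description}
\item[Approximation Algorithm for NSMP]
\item[Input:] A nonsingular linear matrix $A$.
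\item[Output:] A feasible $E$ with $\deg E \leq \lambda := \lfloor \frac1n \deg\Det A\rfloor$.
\item[Step 1:] Find optimal $P,Q$ in Theorem~\ref{thm:Hirai}~(2).
\item[Step 2:] Write $P = S'(t^p)S$ and $Q = T(t^q)T'$, with $S,S',T,T'$ biproper over $\KK(t)$.
\item[Step 3:] Find a row set $I$ and a column set $J$ with $|I|+|J| = n+1$ such that $SAT$ has degree at most $\lambda$ on $I \times J$.
\item[Step 4:] Let $B$ agree with $SAT$ on $I\times J$ and be zero elsewhere. Output $-S^{-1}BT^{-1}$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
After step 2, the matrix $(t^p)SAT(t^q)$ is proper, that is, $\deg(SAT)_{ij} \leq -p_i-q_j$. Every permutation $\pi$ therefore satisfies
\[
\sum_i \deg (SAT)_{i\pi(i)} \leq -\sum_i p_i - \sum_j q_j = \deg\Det A,
\]
and so meets an entry of degree at most $\lambda$. By K\"onig's theorem, step 3 succeeds. This proves the upper bound in (\ref{eqn:sandwich}).

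For polynomial $A$, step 1 is SDA, and $P,Q$ are Laurent polynomial matrices with exponents bounded by $O(n\ell)$. Step 2 is Gaussian elimination with pivots of largest degree; its intermediate entries are quotients of minors. Step 3 is bipartite matching. Thus the number of operations is polynomial.

For the lower bound, take $S,T$ over $\FF(t)$ as in Theorem~\ref{thm:Hirai}~(1). Suppose $\deg E < \alpha_j$. The leading $j\times j$ submatrix of $S(A+E)T$ is ${\rm diag}(t^{\alpha_1},\ldots,t^{\alpha_j})(I+H)$ with $\deg H<0$, and is invertible. Hence
\begin{equation}\label{eqn:rank}
\deg E < \alpha_j \quad\Longrightarrow\quad \mbox{$A+E$ has rank at least $j$ over $\FF(t)$}.
\end{equation}
The case $j=n$ gives $\alpha_n \leq \beta(A)$. Finally, (\ref{eqn:ratio}) follows from $n\nu(A) = \sum_j(\ell-\alpha_j) \geq \ell - \alpha_n$.
\end{proof}

\begin{Ex}
Let $A$ be bidiagonal, with $(i,i)$-entry $x_i$ and $(i,i+1)$-entry $tx_{n+i}$. Its Smith-McMillan exponents are $(1,\ldots,1,1-n)$. Its graph has a unique perfect matching, so $\beta(A) = 0$ and $\mu(A) = 1$. Setting all variables to $1$ gives a matrix with the same exponents and with $\mu = n$. Thus both bounds in (\ref{eqn:sandwich}) are attained, and no function of the Smith-McMillan form approximates $\mu$ within a factor less than $n$.
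\end{Ex}

\begin{Rem}
The loss is smaller when $A$ is close to a matrix of large corank. If $A+E$ has rank at most $n-c$, then (\ref{eqn:rank}) gives $\alpha_{n-c+1} \leq \deg E$, and hence $\nu(A) \geq (c/n)(\ell - \deg E)$.
\end{Rem}

\section{Hardness of approximation}\label{sec:hard}
In this section we show that the factor $n$ cannot be improved much by any efficient algorithm. A linear matrix is {\em $2\times 2$-partitioned} if its rows and columns are divided into groups of size at most two, and each block is a matrix over $\KK(t)$ multiplied by a variable of its own.

Let $\Phi$ be a 3-CNF formula, and let $q$ be the number of its variables plus twice the number of its clauses. We assume that the all-zero assignment does not satisfy $\Phi$. This does not affect the hardness of 3SAT.

\begin{Thm}\label{thm:main}
Let $\KK$ be any field. Given $\Phi$ and an integer $k \geq 2$, one can construct, in time polynomial in $q$ and $k$, a nonsingular $n \times n$ linear matrix $A$ with coefficients in $\{0,\pm1,t\}$ such that
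\[
\mu(A) \geq k \ \mbox{ if $\Phi$ is satisfiable}, \qquad \mu(A) = 1 \ \mbox{ otherwise}.
\]
Any one of the following can be required in addition:
\begin{itemize}
\item[{\rm (a)}] $A$ is $2\times2$-partitioned, and $n = 2kq+1$.
\item[{\rm (b)}] $m = 2$, and $n = O(kq\log (kq))$.
\item[{\rm (c)}] For $k = 2$: the summands $A_1,\ldots,A_m$ have rank one, and $n = 4q+1$.
\end{itemize}
\end{Thm}
An algorithm has {\em ratio} $\rho(n)$ if, for every nonsingular $A$, it returns a number $\nu$ with $\nu \leq \mu(A) \leq \rho(n)\nu$.
\begin{Cor}\label{cor:hard}
Let $\KK$ be any field, and let $0<\gamma<1$.
\begin{itemize}
\item[{\rm (1)}] Deciding $\mu(A) \geq 2$ is NP-hard in each of the classes {\rm (a)}, {\rm (b)}, {\rm (c)}.
\item[{\rm (2)}] Achieving ratio $n^{1-\gamma}$ is NP-hard in each of the classes {\rm (a)}, {\rm (b)}.
\item[{\rm (3)}] Under ETH, no polynomial time algorithm has ratio $o(n/\log n)$ in class {\rm (a)}.
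\end{itemize}
\end{Cor}

Put $\eps := t^{-1}$. The construction rests on two properties of $D := {\rm diag}(\eps,1)$. First, $D^k$ maps $(1,a\eps^k)^\top$ to a multiple of $(1,a)^\top$. So a perturbation of order $\eps^k$ at the start of a chain of copies of $D$ can choose a direction at its end. Second, each copy stays invertible under perturbations of order $\eps^2$. So even these much larger perturbations cannot avoid choosing some direction.

\subsection{Linear matrix of a network}\label{subsec:network}
We use the standard linearization of a weighted automaton; see e.g.,~\cite{CR}. A {\em network} $G$ is an acyclic directed graph with the following data:
\begin{itemize}
\item a node $\sigma$ with no entering arc, and another node $\tau$ with no leaving arc;
\item a dimension $d_v \geq 1$ for each node $v$, where $d_\sigma = d_\tau = 1$;
\item a proper $d_v \times d_u$ matrix $C_e$ (the {\em block}) and a {\em label} in $\{1,\ldots,m\}$ for each arc $e = uv$.
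\end{itemize}
Nodes other than $\sigma,\tau$ are {\em inner}. Let $W := \bigoplus_v \KK(t)^{d_v}$, and let $n+1$ be its dimension. The component of $z \in W$ at $v$ is written $z_v$, and ${\bf e}_\sigma, {\bf e}_\tau$ are the unit vectors at $\sigma,\tau$.

For $e=uv$, let $N_e$ be the matrix on $W$ that has $C_e$ in position $(v,u)$ and is zero elsewhere. Let $M_i$ be the sum of $N_e$ over the arcs with label $i$. Define $A(G)$ as the $n\times n$ linear matrix obtained from
\[
I + M_1x_1 + \cdots + M_mx_m
\]
by deleting the row of $\sigma$ and the column of $\tau$. Define $A^\sharp(G)$ in the same way, except that the identity block of each inner node is multiplied by a new variable. The {\em value} of a path $e_1,\ldots,e_j$ is $C_{e_j}\cdots C_{e_1}$.

\begin{Lem}\label{lem:complete}
If every $\sigma$--$\tau$ path has value zero, then $A(G)$ and $A^\sharp(G)$ are singular.
\end{Lem}
\begin{proof}
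For an inner node $v$, let $V_v$ be the span of the values of all $\sigma$--$v$ paths. Put $V := \bigoplus_v V_v$ and $U := V \oplus \KK(t){\bf e}_\sigma$. Every summand maps $U$ into $V$.
\end{proof}

The next lemma is a converse for arbitrary perturbations, which need not respect the blocks.
\begin{Lem}\label{lem:sound}
Suppose that $A(G)+E$ is singular and $\deg E < 0$. Then there are matrices $M'_1,\ldots,M'_m$ with $\deg(M'_i - M_i) \leq \deg E$ such that every product of them has $(\tau,\sigma)$-entry zero.
\end{Lem}
\begin{proof}
Write $A := A(G)$. Put the row of $\tau$ and the column of $\sigma$ last, so that $A_0 = {\rm diag}(I,0)$. Write
\[
A_0 + E_0 = \begin{pmatrix} H & b \\ c & d\end{pmatrix}, \quad
S := \begin{pmatrix} H^{-1} & 0 \\ -cH^{-1} & 1\end{pmatrix}, \quad
T := \begin{pmatrix} I & -H^{-1}b \\ 0 & 1\end{pmatrix}.
\]
Here $H$ is biproper, and $S-I$ and $T-I$ have degree at most $\deg E$. By Theorem~\ref{thm:FR}, $A_0+E_0$ is not invertible. Thus $d = cH^{-1}b$, and $S(A_0+E_0)T = A_0$. For $i \geq 1$, let $M'_i$ be $S(A_i+E_i)T$, extended by a zero row at $\sigma$ and a zero column at $\tau$. Then $\deg (M_i'-M_i) \leq \deg E$.

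Take $U,V$ as in Theorem~\ref{thm:FR}~(3) for $S(A+E)T$. We have $A_0U \subseteq V$ and $\dim V < \dim U$, and the kernel of $A_0$ is spanned by ${\bf e}_\sigma$. Hence ${\bf e}_\sigma \in U$ and $V = A_0U$. So $V$ is supported on inner nodes, and $U = V \oplus \KK(t){\bf e}_\sigma$. As a subspace of $W$, the space $U$ contains ${\bf e}_\sigma$, is invariant under every $M'_i$, and has zero component at $\tau$.
\end{proof}

Next we reduce the number of labels to two by a comma-free code~\cite{GGW}. Suppose that $G$ has $g$ arcs. Put $h := \lceil \log_2 g\rceil$ and $L := 2h+3$. Assign to the arcs distinct words of length $L$ of the form
\[
1\ 1\ 2\ a_1\ 2\ a_2\ 2 \cdots a_h\ 2 \qquad (a_1,\ldots,a_h \in \{1,2\}).
\]
Replace each arc $e = uv$ by a path of $L$ arcs whose labels spell the word of $e$. The new nodes have dimension $d_v$. The first arc has block $C_e$, and the others have the identity. Call the resulting network $G^*$. Its $\sigma$--$\tau$ paths have the same values as those of $G$.

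\begin{Lem}\label{lem:code}
For each arc $e$ of $G$, the matrix $N_e$, extended by zeros to the new nodes, is a product of $L$ of the matrices $M_1,M_2$ of $G^*$.
\end{Lem}
\begin{proof}
Let $w_1\cdots w_L$ be the word of $e$. The product $M_{w_L}\cdots M_{w_1}$ has one term for each path of $G^*$ that spells this word. Two consecutive labels $1$ occur only at the start of a subdivided arc. Hence such a path is a whole subdivided arc. Since the words are distinct, this arc is $e$.
\end{proof}

\subsection{Fork}\label{subsec:fork}
A nonzero row or column vector $z$ indexed like $W$ is {\em concentrated at $v$} if $\deg z_v = \deg z$.
\begin{Lem}\label{lem:step}
Let $e = uv$ be an arc, and let $F$ be a matrix with $\deg (F - N_e) \leq -2$. Let $z$ be a column vector concentrated at $u$, and $y$ a row vector concentrated at $v$.
\begin{itemize}
\item[{\rm (1)}] If $\deg C_ez_u \geq \deg z_u - 1$, then $Fz$ is concentrated at $v$.
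\item[{\rm (2)}] If $\deg y_vC_e \geq \deg y_v - 1$, then $yF$ is concentrated at $u$.
\item[{\rm (3)}] If $\deg y_vC_ez_u = \deg y_v + \deg z_u$, then $yFz \neq 0$.
\end{itemize}
\end{Lem}
\begin{proof}
In (1), the vector $N_ez$ is supported at $v$ and has degree at least $\deg z - 1$, while $(F-N_e)z$ has degree at most $\deg z - 2$. Statement (2) is the transpose of (1). In (3), the degree of $yN_ez$ exceeds that of $y(F-N_e)z$.
\end{proof}

Fix $k \geq 2$. A {\em fork} has an {\em entrance} $v_0$ and two {\em exits} $o_0,o_1$, all of dimension one, and nodes $v_1,\ldots,v_{k-1}$ of dimension two. Its arcs and blocks are
\[
v_0 \xrightarrow{\ (\eps,\,0)^\top\ } v_1 \xrightarrow{\ D\ } v_2 \xrightarrow{\ D\ } \cdots \xrightarrow{\ D\ } v_{k-1} \xrightarrow{\ (-a\eps,\ 1)\ } o_a \qquad (a = 0,1).
\]
There are $k-2$ arcs with block $D$. So for $k=2$ all blocks have rank one.

\begin{Lem}\label{lem:fork}
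Consider a fork contained in a network.
\begin{itemize}
\item[{\rm (1)}] For each $a \in \{0,1\}$, a change of degree at most $-k$ in the first block makes the value of the path from $v_0$ to $o_a$ zero.
\item[{\rm (2)}] For each arc $e$ of the fork, let $F_e$ satisfy $\deg(F_e - N_e) \leq -2$. Let $z$ be concentrated at $v_0$. Then, for some $a$, the product of the $F_e$ along the path to $o_a$ maps $z$ to a vector concentrated at $o_a$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Replace the first block by $(\eps,a\eps^k)^\top$. The matrix $D^{k-2}$ maps it to $(\eps^{k-1},a\eps^k)^\top$, which is annihilated by $(-a\eps,1)$.

(2). Neither the first block nor $D$ lowers the degree of a vector by more than one. So Lemma~\ref{lem:step}~(1) leads to a vector concentrated at $v_{k-1}$. Let $(\zeta_1,\zeta_2)^\top$ be its component there. The two last blocks map this component to $\zeta_2$ and $\zeta_2 - \eps\zeta_1$. One of these has degree at least $\max\{\deg\zeta_1,\deg\zeta_2\}-1$, and the lemma applies once more.
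\end{proof}
We say that the change in (1) {\em closes} the exit $o_a$. A {\em reversed fork} is obtained by reversing all arcs and transposing all blocks. We keep the names entrance and exit, so that its arcs lead from the exits to the entrance. Lemma~\ref{lem:fork} holds for it with row vectors.

\subsection{Reduction from 3SAT}\label{subsec:reduction}
Write each literal of $\Phi$ as ``$\xi_j = a$'' with $a \in \{0,1\}$. We build a network $G$ as follows.
\begin{itemize}
\item For each variable $\xi_j$, take a fork with entrance $\sigma$. Call its exits $o_{j,0}$ and $o_{j,1}$.
\item For each clause, take a reversed fork with entrance $\tau$, and a second reversed fork whose entrance is the exit $o_1$ of the first. The three remaining exits are the {\em ports} of the clause. Match them with its three literals.
\item If a port is matched with ``$\xi_j = a$'', add an arc with block $1$ from $o_{j,a}$ to this port.
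\end{itemize}
Give all arcs distinct labels. There are no parallel arcs. There are $q$ forks, and each contributes $2k$ to the dimension. So $n = 2kq+1$.

\begin{Prop}\label{prop:gap}
Let $A$ be one of $A(G)$, $A^\sharp(G)$, $A(G^*)$. Then $A$ is nonsingular. If $\Phi$ is satisfiable, then $\beta(A) \leq -k$. Otherwise $\beta(A) = -1$.
\end{Prop}
\begin{proof}
We first note that
\begin{equation}\label{eqn:sharp}
\beta(A(G)) \leq \beta(A^\sharp(G)).
\end{equation}
Indeed, let $A^\sharp(G)+E$ be singular. Adding up the summands of the new variables and using the sum as the constant term preserves condition (3) of Theorem~\ref{thm:FR}. The result is a singular matrix $A(G)+E'$ with $\deg E' \leq \deg E$.

Suppose that the assignment $\xi_j = a_j$ satisfies $\Phi$. For each $j$, close the exit $o_{j,a_j}$. For each clause, select a true literal, and close exits in its two reversed forks so that the paths from the other two ports to $\tau$ have value zero. This takes at most one exit in each fork. Now consider a $\sigma$--$\tau$ path. Either it passes through a port that is not selected, or it passes through a selected port and hence through a closed exit $o_{j,a_j}$. In both cases its value is zero. Lemma~\ref{lem:complete}, applied to the changed networks, gives $\beta(A) \leq -k$.

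Suppose that $\Phi$ is unsatisfiable. Replacing the blocks of the arcs leaving $\sigma$ by zero shows $\beta(A) \leq -1$. Assume that $A+E$ is singular with $\deg E \leq -2$. By (\ref{eqn:sharp}), we may take $A$ to be $A(G)$ or $A(G^*)$. Let $M'_i$ be as in Lemma~\ref{lem:sound}. For each arc $e$ of $G$, the matrix $N_e$ is a product of the $M_i$; this is trivial for $G$, and is Lemma~\ref{lem:code} for $G^*$. Let $F_e$ be the same product of the $M'_i$. All factors are proper, so $\deg (F_e - N_e) \leq -2$.

Apply Lemma~\ref{lem:fork}~(2) to ${\bf e}_\sigma$ and the fork of $\xi_j$. We obtain $b_j \in \{0,1\}$ and a product $Z_j$ of the $M_i'$ such that $Z_j{\bf e}_\sigma$ is concentrated at $o_{j,b_j}$. The assignment $\xi_j := 1-b_j$ violates some clause. Every literal of this clause has the form ``$\xi_j = b_j$''. Apply the lemma to ${\bf e}_\tau^\top$ and the first reversed fork of the clause, and then, if necessary, to the second. We obtain a product $Y$ of the $M'_i$ such that ${\bf e}_\tau^\top Y$ is concentrated at a port of the clause. For some $j$, this port is entered from $o_{j,b_j}$ by an arc $e$ with block $1$. By Lemma~\ref{lem:step}~(3),
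\[
{\bf e}_\tau^\top\, Y F_e Z_j\, {\bf e}_\sigma \neq 0.
\]
This contradicts Lemma~\ref{lem:sound}.

It remains to check nonsingularity for satisfiable $\Phi$. Some clause is violated by the all-zero assignment, so all its literals have the form ``$\xi_j=1$''. This clause lies on a $\sigma$--$\tau$ path that uses the exit $o_1$ in each of its three forks. The value of this path is $(-\eps^k)^3 \neq 0$. Thus some product of the $M_i$ has a nonzero $(\tau,\sigma)$-entry. By Lemma~\ref{lem:sound} with $E=0$, the matrices $A(G)$ and $A(G^*)$ are nonsingular. Then so is $A^\sharp(G)$, by the argument for (\ref{eqn:sharp}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three matrices in Proposition~\ref{prop:gap} have degree $0$ and coefficients in $\{0,1,\pm\eps\}$. Take $tA^\sharp(G)$ for (a), $tA(G^*)$ for (b), and $tA(G)$ for (c). The size bound in (b) holds because $G$ has at most $(k+3)q$ arcs.
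\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Statement (1) is the case $k=2$. An algorithm with ratio $\rho(n) < k$ decides $\Phi$, since its output exceeds $1$ exactly when $\Phi$ is satisfiable.

For (2), fix an integer $c$ with $(1+2/c)(1-\gamma) < 1$, and put $k := q^c$. For large $q$ we have $n \leq kq^2 = k^{1+2/c}$, and hence $2n^{1-\gamma} \leq k$.

For (3), fix any $c > 0$ and put $k := \lceil 2^{cq}\rceil$. Then $n/\log_2 n \leq 3k/c$. So a ratio $o(n/\log n)$ is less than $k$ for large $q$. This decides 3SAT in time $2^{O(cq)}$, where the implied constant is independent of $c$. By the sparsification lemma~\cite{IPZ}, ETH then fails.
\end{proof}

\begin{Rem}
Commutative and non-commutative singularity coincide for $2\times2$-partitioned matrices~\cite{IM}, and also when $A_1,\ldots,A_m$ have rank at most one~\cite{IKS}. The perturbations used above for satisfiable $\Phi$ stay within these classes. So (a) and (c) remain true if ``singular'' means $\det (A+E) = 0$ and $A+E$ is required to stay in the same class. For rank-one summands, we leave open the best ratio between $2$ and $n$.
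\end{Rem}

\begin{Ex}
The Smith-McMillan form is invariant under extension of $\KK$, but $\mu$ is far from invariant. Consider the network
\[
\sigma \xrightarrow{(\eps,0)^\top} u_1 \xrightarrow{D} \cdots \xrightarrow{D} u_k \rightrightarrows v_k \xrightarrow{D} \cdots \xrightarrow{D} v_1 \xrightarrow{(\eps,0)} \tau
\]
with distinct labels. The two parallel arcs have blocks $I$ and $J := \left(\begin{smallmatrix} 0 & -1\\ 1 & 0\end{smallmatrix}\right)$, and $n = 4k+1$.

Over $\CC(t)$, replace the vector $(\eps,0)$ in both end blocks by $(\eps,\sqrt{-1}\,\eps^k)$. Then both paths have value zero, so $\mu \geq k$. Over $\RR(t)$, suppose that $\mu \geq 2$. Lemmas~\ref{lem:sound} and \ref{lem:step} give a column $z$ concentrated at $u_k$ and a row $y$ concentrated at $v_k$. The leading coefficients $\bar z, \bar y$ of these two components are nonzero real vectors, so $\bar y\bar z$ and $\bar yJ\bar z$ cannot both vanish. Lemma~\ref{lem:step}~(3) now gives a contradiction, and $\mu = 1$.

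Thus, with no complexity assumption, a quantity that is invariant under field extension cannot approximate $\mu$ within a factor less than $(n-1)/4$.
\end{Ex}

\section{Linear symbolic matrix over $\ZZ/p^k\ZZ$, $\RR$, and $\CC$}\label{sec:other}
Other choices of $\eps$ give results about linear matrices without the indeterminate $t$.

\subsection{Singularity modulo a prime power}
Over a field, $A = A_0x_0 + A_1x_1+A_2x_2$ is singular exactly when its {\em inner rank} is less than $n$~\cite{Cohn}. This means that $A = BC$ for an $n\times (n-1)$ matrix $B$ and an $(n-1)\times n$ matrix $C$ over the free algebra. Both this condition and condition (2) of Theorem~\ref{thm:FR} make sense over a ring.
\begin{Thm}\label{thm:ring}
Fix a prime $p$ and an integer $k$. The input is a triple $A_0,A_1,A_2$ of $n\times n$ matrices over $R := \ZZ/p^k\ZZ$.
\begin{itemize}
\item[{\rm (1)}] For $k \geq 2$, it is NP-complete to decide whether there are $S,T \in {\rm GL}_n(R)$ such that the matrices $SA_iT$ have a common $r\times s$ zero submatrix with $r+s = n+1$.
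\item[{\rm (2)}] For $k \geq 3$, it is NP-hard to decide whether $A$ has inner rank less than $n$ over $R\langle x_0,x_1,x_2\rangle$.
\end{itemize}
\end{Thm}
\begin{proof}
Lemma~\ref{lem:bottleneck} and the proof of Proposition~\ref{prop:gap} use only that $-\deg$ is a discrete valuation and that $\deg\eps = -1$. So they apply to $\QQ$, with $-\deg$ the $p$-adic valuation and $\eps = p$. Take as input the summands of $A(G^*)$ modulo $p^k$.

(1). The matrices in ${\rm GL}_n(R)$ are exactly the reductions of biproper matrices. By Lemma~\ref{lem:bottleneck}, the required $S,T$ exist if and only if $\beta(A(G^*)) \leq -k$, that is, if and only if $\Phi$ is satisfiable. Membership in NP is clear.

(2). Suppose that $\Phi$ is satisfiable, and take $S,T$ as in (1). The nonzero entries of $SAT$ are covered by $n-1$ rows and columns in total, which gives a factorization.

Conversely, let $A = BC$. Let $\bar B,\bar C$ be the constant terms of $B,C$, and let $B_i,C_i$ be the coefficients of $x_i$. Then
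\[
\bar B\bar C = 0, \qquad A_i = \bar BC_i + B_i\bar C.
\]
Replace $(B,C)$ by $(BP,P^{-1}C)$ with a suitable $P \in {\rm GL}_{n-1}(R)$. By the Smith normal form, we can arrange that the $j$-th column of $\bar B$ is $p^{a_j}$ times the $j$-th column of an invertible matrix, where $0\leq a_j\leq k$. Then the $j$-th row of $\bar C$ is divisible by $p^{k-a_j}$. Put $J := \{j \mid a_j \leq 1\}$. Since $k \geq 3$,
\[
A_i \equiv \sum_{j \in J} \bar B_{\ast j}(C_i)_{j\ast} + \sum_{j\notin J}(B_i)_{\ast j}\bar C_{j\ast} \pmod{p^2}.
\]
Lift the rows and columns on the right to integer vectors, and let $\tilde A_i$ be the resulting integer matrices. The common kernel in $\QQ^n$ of the rows $\bar C_{j\ast}$ $(j \notin J)$ has dimension at least $|J|+1$. Every $\tilde A_i$ maps it into the span of the $|J|$ columns $\bar B_{\ast j}$ $(j\in J)$. So the $\tilde A_i$ form a singular linear matrix, and $\beta(A(G^*)) \leq -2$. Hence $\Phi$ is satisfiable.
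\end{proof}

\subsection{Distance to the null cone}
Let $\KK = \RR$ or $\CC$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a linear matrix, let $\|A\|_{\rm F}$ be the Euclidean norm of the vector of all its coefficients. Define
\[
\dist(A) := \min\{\|E\|_{\rm F} \mid \mbox{$A+E$ is singular}\}.
\]
\begin{Thm}\label{thm:real}
Let $0<\gamma<1$. For $n \times n$ linear matrices $A = A_0 + A_1x_1+A_2x_2$ with coefficients in $\{0,1,\pm\frac12\}$, it is NP-hard to distinguish
\[
\dist(A) \leq 2^{-n^{1-\gamma}} \qquad\mbox{from}\qquad \dist(A) \geq n^{-4}.
\]
\end{Thm}
\begin{proof}
Take $A = A(G^*)$ with $\eps = 1/2$. Choose $k$ as in the proof of Corollary~\ref{cor:hard}~(2), so that $k \geq 2n^{1-\gamma}$. We may assume that $q$, and hence $n$, is large. Note that $L = O(\log n)$.

If $\Phi$ is satisfiable, closing exits changes fewer than $n$ coefficients, each by at most $2^{-k}$. Thus $\dist(A) \leq n2^{-k} \leq 2^{-n^{1-\gamma}}$.

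Now let $\Phi$ be unsatisfiable, and suppose that $A+E$ is singular with $\|E\|_{\rm F} \leq \delta := n^{-4}$. We repeat the proof of Proposition~\ref{prop:gap} with norms in place of degrees.

In the proof of Lemma~\ref{lem:sound}, we have $\|S-I\| \leq 4\delta$, $\|T-I\| \leq 2\delta$, and $\|A_i\| \leq n$. Hence
\[
\|M'_i - M_i\| \leq (1+4\delta)(1+2\delta)(n+\delta) - n \leq 8n\delta.
\]
As before, every product of the $M'_i$ has $(\tau,\sigma)$-entry zero.

Since $G$ has no parallel arcs, two nodes of $G^*$ are joined by at most one path with at most $L$ arcs. Such a path has at most one block other than the identity. So a product of at most $L$ of the $M_i$ has entries of modulus at most $1$. If the product is nonempty, it also has a zero row and a zero column. In either case its norm is at most $n$. Expanding $F_e$ in the differences $M'_i - M_i$ gives
\[
\|F_e - N_e\| \leq \sum_{j=1}^{L}\binom{L}{j} n^{j+1}(8n\delta)^j = n\left((1+8n^{-2})^L - 1\right) \leq \frac{16L}{n} \leq \frac1{100}.
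\]

Call a nonzero vector $z$ concentrated at $u$ if $\|z\| \leq 2\|z_u\|$. Suppose that $z$ is concentrated at $u$, that $e=uv$, and that $\theta := \|C_ez_u\| \geq \|z_u\|/5$. Then $\|(F_e-N_e)z\| \leq \theta/10$. Thus $\|F_ez\| \leq 1.1\,\theta$ and $\|(F_ez)_v\| \geq 0.9\,\theta$, so $F_ez$ is concentrated at $v$.

The inequality $\|C_ez_u\| \geq \|z_u\|/5$ always holds for the first block of a fork and for $D$. It also holds for one of the two last blocks. Indeed, if $|\zeta_2|$ and $|\zeta_2 - \zeta_1/2|$ are at most $\theta$, then $\|(\zeta_1,\zeta_2)\| \leq \sqrt{17}\,\theta$. So Lemma~\ref{lem:fork}~(2) and its transpose remain valid.

Finally, let $e=uv$ have block $1$, and let $z$ and $y$ be concentrated at $u$ and $v$, respectively. Then
\[
|yF_ez| \geq (1-4/100)\,|y_v|\,|z_u| > 0.
\]
This is the contradiction reached in Proposition~\ref{prop:gap}.
\end{proof}

The exponent $1-\gamma$ is again essentially optimal. The role of $\deg\Det$ is played by the {\em capacity} of Gurvits~\cite{Gurvits}, which can be written as
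\[
\capa(A) = \inf\left\{ \left(\|PAQ\|_{\rm F}^2/n\right)^n \ \middle|\ P,Q \in {\rm GL}_n(\KK),\ |\det P\det Q| = 1\right\}.
\]
For rational input, it can be approximated within a factor $2$ in polynomial time~\cite{GGOW}. The following analogue of Theorem~\ref{thm:approx} uses the familiar passage from operator scaling to matrix scaling through singular vectors.
\begin{Prop}\label{prop:cap}
If $n \geq 2$ and $\|A\|_{\rm F} \leq 1$, then $(\dist(A)/n)^{2n} \leq \capa(A) \leq \dist(A)^2$.
\end{Prop}
\begin{proof}
Let $|\det P\det Q| = 1$, and put $\theta := \|PAQ\|_{\rm F}^2/n$. Take singular value decompositions $P = S'\,{\rm diag}(p)\,S$ and $Q = T\,{\rm diag}(q)\,T'$. Let $a_{ij}$ be the squared norm of the coefficient vector of $(SAT)_{ij}$. By the AM-GM inequality, every permutation $\pi$ satisfies
\[
\prod_i a_{i\pi(i)} = \prod_i p_i^2q_{\pi(i)}^2a_{i\pi(i)} \leq \theta^n.
\]
By K\"onig's theorem, $a_{ij} \leq \theta$ on some $r\times s$ rectangle with $r+s=n+1$. Hence $\dist(A)^2 \leq n^2\theta$, which gives the first inequality.

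For the second, take any $d \in (0,1]$ with $d \geq \dist(A)$. There are unitary $S,T$ and $r+s = n+1$ such that the upper-left $r\times s$ submatrix of $SAT$ has norm at most $d$. Multiply the first $r$ rows by $1/d$ and the last $r-1$ columns by $d$. The result has squared norm at most $2$, and the multipliers have product $1/d$. Multiplying further by the scalar $d^{1/n}$ gives $\capa(A) \leq (2/n)^nd^2 \leq d^2$.
\end{proof}

For $A$ as in Theorem~\ref{thm:real}, apply this to $A/2n$. Its capacity is at least $n^{-14n}$ if $\dist(A) \geq n^{-4}$, and at most $n^{-16n}$ if $\dist(A) \leq n^{-8n}$. These two cases are therefore distinguishable in polynomial time.

\end{document}
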